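# The optimal decay exponent of smooth periodic dynamic feedback for the unicycle and a class of critical nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible-step model predictive control (MPC) stabilizes a force- and torque-actuated unicycle exponentially, whereas smooth periodic feedback cannot. We ask how fast smooth feedback can be. We consider smooth discrete-time systems whose uncontrollable modes have spectral radius one and can be moved by finite-order input variations. For every such system and every $p<1$, we construct a polynomial periodic dynamic controller under which the state of plant and controller is locally stable and decays like $O(t^{-p})$. No smooth periodic controller gives $o(1/t)$. The optimal exponent, as a supremum, is therefore one, independently of the degree of nonholonomy. For analytic systems, the variation hypothesis holds whenever the state norm is a generalized control Lyapunov function with small inputs. The main tool is a polynomial vector field that overcomes the rate $t^{-1/2}$ of cubic damping. For the discrete-time dynamic unicycle, smooth periodic feedback without controller states achieves $O(t^{-7/10})$ with linear overshoot. If controller states are allowed, then linear overshoot is compatible with $O(t^{-p})$ exactly when $p<1$. The optimal exponent is also one for bracket-generating underactuated driftless systems in continuous time.

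**Keywords:** Time-varying feedback, Convergence rates, Critical cases of stability, Generalized Lyapunov functions, Nonholonomic systems.

## 1 Introduction

A wheeled robot at rest cannot move sideways to first order. Its linearization has an uncontrollable mode on the boundary of the stability region, so any convergence in this mode must be produced by nonlinear terms. The same holds for many other underactuated machines. For all of them, the attainable speed of convergence depends on the regularity that is required of the controller.

Continuous time-invariant state feedback is usually excluded by Brockett's condition [2]. Smooth time-periodic feedback stabilizes mobile robots [3] and, more generally, all bracket-generating driftless systems [4], [5], but it does not do so exponentially. Polynomial rates of particular smooth controllers were computed in [6]. Faster convergence has been obtained by giving up smoothness [7], [8], [9], [10] or periodicity [11]. Quantitative versions of Brockett's condition, which restrict the gains of static feedback, were recently given in [12].

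MPC is another route to fast convergence. Running costs adapted to a homogeneous approximation are studied in [13], [14]. Flexible-step MPC [15] instead imposes descent of a generalized control Lyapunov function within a variable number of steps. Kolsi, Ebenbauer, Gharesifard, and Suttner [1] showed that the state norm is such a function for the dynamic unicycle. Their closed loop converges exponentially with a local overshoot of order $\|x(0)\|^{1/2}$, and they proved that exponential convergence does not permit a better exponent.

This leaves open what can be achieved by smooth feedback, and what can be achieved if the overshoot has to remain linear. To our knowledge, the best rate established for smooth periodic stabilizers of such systems is $t^{-1/2}$. This is the rate of $\dot y=-y^3$, and it also governs the standard critical cases of stability theory [16]. It looks like a barrier, because a quadratic vector field is reversible and hence never asymptotically stable.

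*Main contributions.* We show that the limit lies at $1/t$. All results are local, and all rates refer to the joint state of plant and controller.

- For each $n\geq4$, we give a cubic vector field on $\mathbb R^n$ with zero linear part, linear overshoot, and decay $O(t^{-1+3/(2n)})$.
- We prove that the supremum of the decay exponents of smooth periodic dynamic feedback equals one for every critical system with finite-order variations. This includes all analytic critical systems for which the state norm admits flexible-step descent with small inputs.
- For a class of systems with second-order variations, which contains the unicycle, we attain every exponent below one with linear overshoot and show that the exponent one is then impossible. For the unicycle model of [1], the exponent $7/10$ requires no controller states.

Section 2 fixes the notation. Section 3 states the problem and a negative result. The general theory is presented in Section 4 and refined for the unicycle in Section 5. Section 6 treats continuous time. The longer proofs are collected in the appendices.

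## 2 Notation

Smooth means $C^\infty$, and $\|\cdot\|$ is a Euclidean norm. The letter $C$ denotes positive constants that may change from line to line. The standard basis vectors are $e_1,e_2,\dots$. The shift matrix $\Sigma$ is given by $(\Sigma z)_j=z_{j+1}$. A component whose index exceeds the length of its vector is zero. For a discrete-time control system, $E_K(x,u)$ is the state reached from $x$ under the input sequence $u=(u_0,\dots,u_{K-1})$.

## 3 Problem statement and challenges

After normalization of mass and inertia, the unicycle model of [1] with step size $h>0$ and damping constants $\nu_1,\nu_2$ is

$$
\begin{aligned}
\mathrm x^+&=\mathrm x+hv\cos\theta, & \mathrm y^+&=\mathrm y+hv\sin\theta, & \theta^+&=\theta+h\omega,\\
v^+&=v+h(u_1-\nu_1v), & \omega^+&=\omega+h(u_2-\nu_2\omega).
\end{aligned}\tag{1}
$$

More generally, we consider

$$
x(t+1)=f(x(t),u(t)),\qquad x(t)\in\mathbb R^n,\tag{2}
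$$

where $f$ is smooth and $f(0,0)=0$. Let $(A,B)$ be the linearization at the origin. Let $Z$ be the sum of its reachable subspace and the stable spectral subspace of $A$. Let $\pi\colon\mathbb R^n\to Y:=\mathbb R^n/Z$ be the quotient map, and define $L$ by $\pi A=L\pi$.

If $Y=\{0\}$, then linear feedback gives exponential stability. If $L$ has an eigenvalue outside the closed unit disc, then no smooth periodic feedback gives stability. We call (2) **critical** in the remaining case, in which $Y\neq\{0\}$ and all eigenvalues of $L$ have modulus one. The unicycle is critical with $\pi x=\mathrm y$ and $L=1$.

**Definition 1.** A *smooth periodic controller* with $k\geq0$ states has the form

$$
u(t)=\mathcal U_t(x(t),\xi(t)),\qquad \xi(t+1)=\mathcal G_t(x(t),\xi(t)),\qquad \xi(t)\in\mathbb R^k,
$$

where $\mathcal U_t,\mathcal G_t$ are smooth near the origin, vanish there, and are periodic in $t$. It *attains* the pair $(q,p)$ of positive numbers if there is $\lambda>0$ such that $X=(x,\xi)$ satisfies

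$$
\|X(t)\|\leq\lambda\min\{\|X(0)\|^q,\ t^{-p}\}\tag{3}
$$

for all $t>0$ and all sufficiently small $X(0)$.

We call $q$ the overshoot exponent and $p$ the decay exponent. The value $q=1$ means linear overshoot. Our first result limits the decay exponent.

**Proposition 1.** *Let (2) be critical, and apply any smooth periodic controller.*

*(a) If the origin is stable, then there are solutions starting arbitrarily close to it with $\limsup_{t\to\infty}t\|X(t)\|>0$. In particular, no pair with $p>1$ is attained.*

*(b) The pair $(1,1)$ is not attained.*

The proof is given in Appendix A.

The challenge is the range $1/2<p<1$. The scalar equation $\dot a=-a|a|^{1/p}$ has the desired rate but is not smooth. A smooth system has to generate the fractional power through additional variables. These must generate it for both signs of $a$, and they must themselves decay at the desired rate from every small initial state.

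## 4 Optimal decay for nonlinear systems under smooth periodic feedback

We first describe the dynamics that will be imposed on the closed loop. Fix $d\geq2$. The state $w=(a,b,c,z)$ consists of $a,b\in\mathbb R$, $c\in\mathbb R^d$, and finitely many *chains* $(z_1,\dots,z_m)$. The chains may have different lengths, and there may be none. Set

$$
G=b^2+\|c\|^2+\sum_{\text{chains}}z_1^2,\qquad \ell=b+c_2+\dots+c_d,
$$

and let $F$ be the polynomial vector field

$$
\begin{aligned}
\dot a&=G-\ell a, & \dot c_i&=ac_{i+1}-\ell c_i+a^3,\\
\dot b&=\|c\|^2-ab-\ell b,\qquad & \dot z_j&=z_{j+1}-k_ja^jz_1 .
\end{aligned}\tag{4}
$$

The gains of a chain of length $m$ are the components of $W^{-1}e_1$, where $W$ is the $m\times m$ matrix with entries $(-1)^{i+j}\binom{i+j-2}{i-1}$. The chains have the structure of observers with a dynamic gain [17], and $W$ solves a parametric Lyapunov equation as in [18].

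Give $a,b,c_i$ the weight one and $z_j$ the weight $j$. Let $w_{[j]}$ collect the components of weight $j$, and let $\Delta_\lambda$ multiply them by $\lambda^j$. With a common multiple $\Omega$ of the weights, put

$$
\rho(w)=\Big(\sum_j\|w_{[j]}\|^{2\Omega/j}\Big)^{1/(2\Omega)} .
$$

Let $\mathbf n$ be the unit vector of the positive $a$-axis. For $w\ne0$, put

$$
\hat w=\Delta_{1/\rho(w)}w,\qquad \varepsilon(w)=\rho(w)+\operatorname{dist}(\hat w,\{\mathbf n,-\mathbf n\}),
$$

and let $\varepsilon(0)=0$.

**Theorem 1.** *Let $p_d=(2d+1)/(2d+4)$. For every $C_0>0$ there are $\lambda,\rho_0>0$ with the following property. If a finite or infinite sequence satisfies $\rho(w(0))\leq\rho_0$ and*

$$
\begin{gathered}
w(t+1)=w(t)+F(w(t))+R(t),\\
\|R_{[j]}(t)\|\leq C_0\,\rho(w(t))^{j+2}\,\varepsilon(w(t))\quad\text{for all }j,
\end{gathered}\tag{5}
$$

*then*

$$
\rho(w(t))\leq\lambda\min\{\rho(w(0)),\ t^{-p_d}\}.\tag{6}
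$$

*The same estimate holds for the solutions of $\dot w=F(w)$ with $\rho(w(0))\leq\rho_0$.*

The proof is given in Appendix B. Because finite sequences are allowed, the bound on $R$ only has to be known near the origin.

Without chains, $\rho$ is the Euclidean norm and $F$ is a cubic field with zero linear part. Already in $\mathbb R^4$ it gives the rate $t^{-5/8}$. The idea behind (4) is as follows. The quadratic terms carry the state from the negative to the positive $a$-axis. Near either half-axis, the variables $c_i$ solve the equation $(c_1/a)^{2d+1}\approx a$, which has exactly one real root. This produces the positive damping coefficient $c_2\approx|a|^{1+3/(2d+1)}$. The variable $b$ cancels a larger term that would be destabilizing on one of the half-axes.

To impose (4) on a plant, we need the following property.

**Condition 1.** There are integers $K\geq1$ and $r\geq2$ such that, for every $\eta\in Y$, there is a smooth curve $s\mapsto u_\eta(s)$ of input sequences with $u_\eta(0)=0$ and

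$$
E_K(0,u_\eta(s))=s^r\hat\eta+O(s^{r+1}),\qquad \pi\hat\eta=\eta.\tag{7}
$$

For analytic critical systems, it follows from the property on which flexible-step MPC with the state norm is based.

**Proposition 2.** *Let (2) be critical and real analytic. Suppose that there are $N\geq1$ and $\alpha\in(0,1)$ such that every sufficiently small $x_0$ can be steered in at most $N$ steps to a state of norm at most $(1-\alpha)\|x_0\|$, with inputs that tend to zero as $x_0\to0$. Then Condition 1 holds.*

We can now state the main result.

**Theorem 2.** *Let (2) be critical and satisfy Condition 1. For every $p\in(0,1)$ there is a periodic controller with polynomial maps $\mathcal U_t,\mathcal G_t$ that attains $(q,p)$ for some $q>0$. Consequently, the supremum of the decay exponents attained by smooth periodic controllers is exactly one.*

Proposition 2 and Theorem 2 are proved in Appendix C. There is no restriction on $r$, on resonances, or on the Jordan structure of $L$. Like the controllers in [19], ours applies periodically updated open-loop inputs.

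**Remark 1.** Controller states cannot be omitted in Theorem 2. Consider $x^+=x+u^r$ with odd $r\geq5$, and a closed loop of dimension $\nu$ that satisfies (3) with $rp>1$. The $k$-th power of the linearized period map is $O(k^{\nu-1})$. Start from $x(0)=\epsilon$, $\xi(0)=0$. By variation of constants and induction, $\|X\|\leq Ck_0^{\nu-1}\epsilon\leq\epsilon^{1/2}$ during the first $k_0=\lfloor\epsilon^{-1/(2\nu)}\rfloor$ periods. Since $x$ tends to zero,

$$
\epsilon\leq\sum_t|u(t)|^r\leq Ck_0\epsilon^{r/2}+Ck_0^{1-rp}.
$$

Letting $\epsilon\to0$ gives $\nu\geq(rp-1)/2$.

## 5 Linear overshoot and stabilization of the unicycle

If the variations have order two, then the plant coordinates can serve as the variables $a,b,c$.

**Theorem 3.** *Suppose that the reachable subspace $\mathcal R$ of $(A,B)$ is proper, that $A$ induces the identity on $\mathbb R^n/\mathcal R$, and that Condition 1 holds with $r=2$. For every $k\geq0$ with $n+k\geq4$, a smooth periodic controller with $k$ states attains*

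$$
q=1,\qquad p=1-\frac{3}{2(n+k)} .
$$

*Consequently, $(1,p)$ is attained by some smooth periodic controller if and only if $p<1$.*

The proof is given in Appendix D.

**Corollary 1.** *For the unicycle (1), a smooth periodic state feedback without controller states attains $(1,7/10)$. With controller states, $(1,p)$ is attainable if and only if $p<1$.*

*Proof.* Here $\mathcal R=\{\mathrm y=0\}$. The velocities at the next time step can be assigned freely. Starting from rest at the origin, give $(hv,h\omega)$ the values

$$
(0,s),\quad(\eta s,0),\quad(0,-s),\quad(-\eta s,0),\quad(0,0)
$$

at the times $1,\dots,5$. The state at time 5 is

$$
(\eta s(\cos s-1),\ \eta s\sin s,\ 0,\ 0,\ 0)=s^2\eta e_2+O(s^3).
$$

Hence Theorem 3 applies with $n=5$. $\square$

No control strategy for (1), smooth or not, gives (3) for the plant state with $q=1$ and $p>1$. Indeed, take the initial state $\epsilon e_2$ used in [1]. Then (1) and (3) would imply $\epsilon\leq h\sum_t\|x(t)\|^2\leq C\epsilon^{2-1/p}$, which fails for small $\epsilon$. Under linear overshoot, smooth feedback therefore has the same supremal decay exponent as arbitrary control strategies.

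## 6 Continuous-time systems

In continuous time, a smooth periodic controller is $u=\mathcal U(t,x,\xi)$, $\dot\xi=\mathcal G(t,x,\xi)$. Both maps are smooth in all variables, periodic in $t$, and zero at $(x,\xi)=0$.

**Corollary 2.** *Consider $\dot x=\sum_iu_if_i(x)$ with smooth vector fields. Suppose that the vectors $f_i(0)$ do not span $\mathbb R^n$, but that they do so together with the iterated Lie brackets at $0$.*

*(a) The conclusions of Proposition 1 hold. For every $p\in(0,1)$, a smooth periodic controller attains $(q,p)$ for some $q>0$.*

*(b) If brackets of length at most two suffice, then the conclusions of Theorem 3 hold.*

The proof is given in Appendix D. For example, one controller state gives the kinematic unicycle the rate $t^{-5/8}$ with linear overshoot.

## 7 Conclusions and outlook

For critical systems with finite-order variations, the speed limit of smooth periodic dynamic feedback is $1/t$, up to an arbitrarily small loss in the exponent. For the unicycle, this quantifies the alternative to flexible-step MPC: exponential decay with square-root overshoot is exchanged for decay close to $1/t$ with linear overshoot.

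We do not know whether $p=1$ can be attained with $q<1$. Nor do we know whether the exponent in Theorem 3 is optimal for a fixed number of controller states. Our controllers are meant to locate the limit, and we make no claim about their robustness or the size of their domains of attraction.

## References

[1] A. Kolsi, C. Ebenbauer, B. Gharesifard, and R. Suttner, "Global exponential stabilization of a force- and torque-actuated unicycle by flexible-step MPC," arXiv:2605.03726, 2026.

[2] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[3] C. Samson, "Time-varying feedback stabilization of car-like wheeled mobile robots," *Int. J. Robotics Res.*, vol. 12, 1993.

[4] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[5] J.-B. Pomet, "Explicit design of time-varying stabilizing control laws for a class of controllable systems without drift," *Systems Control Lett.*, vol. 18, 1992.

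[6] R. T. M'Closkey and R. M. Murray, "Convergence rates for nonholonomic systems in power form," in *Proc. American Control Conf.*, 1993.

[7] O. J. Sørdalen and O. Egeland, "Exponential stabilization of nonholonomic chained systems," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[8] R. T. M'Closkey and R. M. Murray, "Exponential stabilization of driftless nonlinear control systems using homogeneous feedback," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[9] J.-M. Coron and I. Rivas, "Quadratic approximation and time-varying feedback laws," *SIAM J. Control Optim.*, vol. 55, 2017.

[10] V. Grushkovskaya, M. Hraničková, and A. Zuyev, "Hyperexponential stabilization of nonholonomic systems by oscillating controls," arXiv:2611.15324, 2026.

[11] Y.-P. Tian and S. Li, "Exponential stabilization of nonholonomic dynamic systems by smooth time-varying control," *Automatica*, vol. 38, 2002.

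[12] B. Christopherson and F. Jafari, "Brockett openness profiles and gain-limited feedback stabilization," arXiv:2602.17847, 2026.

[13] J.-M. Coron, L. Grüne, and K. Worthmann, "Model predictive control, cost controllability, and homogeneity," *SIAM J. Control Optim.*, vol. 58, 2020.

[14] E. F. P. Krendelsberger et al., "Model predictive control: Systematic design tailored to nonholonomic systems," arXiv:2610.29728, 2026.

[15] A. Fürnsinn, C. Ebenbauer, and B. Gharesifard, "Flexible-step model predictive control based on generalized Lyapunov functions," arXiv:2211.02780.

[16] V. Grushkovskaya and A. Zuyev, "Asymptotic behavior of solutions of a nonlinear system in the critical case of q pairs of purely imaginary eigenvalues," *Nonlinear Anal.*, vol. 80, 2013.

[17] L. Praly and Z.-P. Jiang, "Linear output feedback with dynamic high gain for nonlinear systems," *Systems Control Lett.*, vol. 53, 2004.

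[18] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[19] P. Morin and C. Samson, "Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[20] J. Carr, *Applications of Centre Manifold Theory*, Springer, 1981.

[21] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, vol. 139, 1969.

[22] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS lecture notes, 1965.

[23] F. Jean, "Control of nonholonomic systems and sub-Riemannian geometry," arXiv:1209.4387.

## Appendix A. Proof of Proposition 1

Let $T$ be the period, and assume that the origin is stable. Since $\pi f(x,u)=L\pi x+O(\|(x,u)\|^2)$, the linearized period map has an eigenvalue of modulus one. By stability, it has none of larger modulus.

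The center manifold theorem for maps [20] gives a locally invariant $C^2$ manifold tangent to the spectral subspace of the eigenvalues of modulus one. Let $\nu\geq1$ be its dimension. In coordinates, the restriction $P$ of the period map is a $C^2$ local diffeomorphism with $|\det DP(0)|=1$. Orbits starting in a small ball remain in a set where $P$ is injective and $|\det DP(w)|\geq\exp(-C\|w\|)$.

(a) Suppose that $k\|P^k(w)\|\to0$ for all $w$ in a small ball. By Egorov's theorem, there is a set $\mathcal E$ of positive measure such that $\delta_k:=\sup_{\mathcal E}\|P^k\|=o(1/k)$. Then

$$
C\delta_k^\nu\geq\operatorname{vol}P^k(\mathcal E)\geq\operatorname{vol}(\mathcal E)\exp\Big(-C\sum_{i<k}\delta_i\Big)=k^{-o(1)},
$$

which is a contradiction.

(b) Suppose that $\|P^k(w)\|\leq C\min\{\|w\|,1/k\}$. Then $S=DP(0)$ is power bounded, and hence orthogonal for a suitable inner product. Write $P(w)=S(w+Q(w)+o(\|w\|^2))$ with $Q$ quadratic. For fixed $w_0$, the sequence $w_k=\epsilon^{-1}S^{-k}P^k(\epsilon w_0)$ is bounded uniformly in small $\epsilon$ and satisfies

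$$
w_{k+1}=w_k+\epsilon\,S^{-k}Q(S^kw_k)+o(\epsilon).
$$

By the mean ergodic theorem, the averages of $S^{-k}Q(S^k\cdot)$ over long windows converge, uniformly in the position of the window, to a quadratic map $\bar Q$. By the Arzelà–Ascoli theorem, $w_{\lfloor t/\epsilon\rfloor}$ therefore converges to the solution of $\dot w=\bar Q(w)$ with $w(0)=w_0$.

Thus every solution of this equation satisfies $\|w(t)\|\leq C\min\{\|w(0)\|,1/t\}$. Since $\bar Q$ is even, $t\mapsto-w(t_1-t)$ is also a solution. Hence $\|w(0)\|\leq C\|w(t_1)\|\leq C/t_1$ for all $t_1>0$, which is impossible for $w_0\neq0$. $\square$

## Appendix B. Proof of Theorem 1

Put $\kappa=3/(2d+1)<1$, so that $p_d=1/(1+\kappa)$. Let $H$ be the field (4) without the terms $a^3$ in the equations for $c$. It satisfies

$$
H(\Delta_\lambda w)=\lambda\Delta_\lambda H(w)\quad(\lambda\in\mathbb R),\qquad H(\pm\mathbf n)=0.\tag{8}
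$$

We may assume $w(0)\neq0$. We work on a time interval on which $\rho\leq\rho_1$, where $\rho_1$ will be chosen small.

### B.1 Interpolation and projective coordinates

Interpolate the sequence (5) linearly. By (8), $H(\hat w)=O(\varepsilon)$. For $t\in[k,k+1]$, this gives

$$
\Delta_{1/\rho(w(k))}w(t)-\hat w(k)=O(\rho\varepsilon).
$$

Therefore $\rho$ and $\varepsilon$ change by factors close to one during a step, and $F_{[j]}$ changes by $O(\rho^{j+2}\varepsilon)$. The interpolant never vanishes and satisfies

$$
\dot w=F(w)+\tilde R(t),\qquad \|\tilde R_{[j]}\|\leq C\rho^{j+2}\varepsilon.\tag{9}
$$

It suffices to prove (6) for solutions of (9).

Where $a\neq0$, set $\beta=b/a$, $\gamma=c/a$, $\zeta_j=z_j/a^j$, and

$$
g=\beta^2+\|\gamma\|^2+\sum_{\text{chains}}\zeta_1^2,\qquad l=\beta+\gamma_2+\dots+\gamma_d .
$$

A prime denotes the derivative with respect to the time $\tau$ defined by $d\tau=a\,dt$. Note that $\tau$ runs backward if $a<0$. When $\hat w$ is near $\pm\mathbf n$, equation (9) becomes

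$$
\begin{aligned}
\gamma_i'&=\gamma_{i+1}-g\gamma_i+a, & \zeta'&=(M-(g-l)D)\zeta,\\
\beta'&=\|\gamma\|^2-(1+g)\beta,\qquad & (\log|a|)'&=g-l,
\end{aligned}\tag{10}
$$

up to an error $O(|a|\varepsilon)$ in each equation. On a chain of length $m$, the matrices are $M=\Sigma-W^{-1}e_1e_1^\top$ and $D=\operatorname{diag}(1,\dots,m)$. For $\dot w=H(w)$, equations (10) hold exactly wherever $a\neq0$, with the summand $a$ omitted.

Let $\phi(s)=\exp(-s\Sigma^\top)e_1$. Comparison of entries gives

$$
W=\int_0^\infty \mathrm e^{-s}\phi\phi^\top ds,\qquad WD+DW=\int_0^\infty(1+s)\mathrm e^{-s}\phi\phi^\top ds .
$$

Both matrices are positive definite. Integration by parts gives $W\Sigma+\Sigma^\top W=e_1e_1^\top-W$, and thus $WM+M^\top W\preceq-W$. Let $V$ be the sum of $\zeta^\top W\zeta$ over the chains. Since $g\geq0$, the error-free equation implies

$$
V'\leq(-1+C|l|)V.\tag{11}
$$

### B.2 The flow on the sphere

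On $\mathbb S=\{\rho=1\}$, use the time $\sigma$ defined by $d\sigma=\rho\,dt$. By (8) and (9),

$$
\frac{d\hat w}{d\sigma}=H_{\mathbb S}(\hat w)+O(\rho),\qquad \frac{d\log\rho}{d\sigma}=O(1),\tag{12}
$$

where $H_{\mathbb S}$ is the smooth field induced by $H$.

**Lemma 1.** *The point $\mathbf n$ is asymptotically stable for $H_{\mathbb S}$, with basin $\mathbb S\setminus\{-\mathbf n\}$.*

*Proof.* The variables $(\beta,\gamma,\zeta)$ are coordinates on the hemisphere $a>0$. Put $\mu=\exp\int_0^\tau g$. Then $\Pi(\tau):=\mu\gamma=\exp(\tau\Sigma)\gamma(0)$ is a polynomial of degree less than $d$, and $(\mu^2)'\geq2\|\Pi\|^2$. Equivalence of norms on polynomials and scaling give

$$
\|\gamma(\tau)\|^2\leq\frac{\|\Pi(\tau)\|^2}{1+2\int_0^\tau\|\Pi\|^2}\leq C\min\Big\{\frac1\tau,\ (1+\tau)^{2d}\|\gamma(0)\|^2\Big\}.
$$

Thus $\gamma\to0$, and $\sup\|\gamma\|$ is small when $\gamma(0)$ is small. We also have $|\beta|'\leq\|\gamma\|^2-|\beta|$ and (11). Hence $\mathbf n$ is stable and attracts the hemisphere $a>0$.

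By (8), $\Delta_{-1}$ reverses time. Therefore, in backward time, $-\mathbf n$ is stable and attracts the hemisphere $a<0$.

Suppose that the forward orbit of a point other than $-\mathbf n$ stays in $\{a\leq0\}$. Its limit set is compact and invariant. It does not contain $-\mathbf n$, by backward stability. It therefore cannot meet $\{a<0\}$, and so it lies in $\{a=0\}$. Along an orbit of $H$ in $\{a=0\}$ we have $G=0$, so $b$, $c$, and all $z_1$ vanish. The equations $\dot z_j=z_{j+1}$ then give $w=0$, a contradiction. $\square$

### B.3 The estimate near the two poles

**Lemma 2.** *There are neighborhoods of $\pm\mathbf n$ in $\mathbb S$ and $\rho_1>0$ such that*

$$
\log\frac{\rho(w(t_1))}{\rho(w(t_0))}\leq C-\frac1C\int_{t_0}^{t_1}\rho^{1+\kappa}\,dt\tag{13}
$$

*whenever $\rho\leq\rho_1$ and $\hat w$ stays in one of these neighborhoods on $[t_0,t_1]$.*

*Proof.* Let $\varsigma=\operatorname{sgn}a$. All integrals below are taken in the direction of increasing $\tau$. The constants do not grow when the neighborhoods and $\rho_1$ shrink. Since $\varepsilon$ is small, we can write

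$$
\gamma_i'=\gamma_{i+1}-g\gamma_i+a_i(\tau),\qquad \tfrac12\leq a_i/a\leq2.\tag{14}
$$

For $\Lambda=\log|a|-\beta+\sum_i\gamma_i$, equations (10) yield

$$
\Lambda'=-g\sum_i\gamma_i+g\beta+\beta^2+\sum_{\text{chains}}\zeta_1^2+O(|a|).\tag{15}
$$

*Step 1: the variables $\beta$ and $\zeta$.* By (10), (11), and Young's inequality,

$$
(\beta^2+V)'\leq-\tfrac12(\beta^2+V)+C(\|\gamma\|^4+a^2).
$$

Consequently,

$$
\int(\beta^2+\|\zeta\|^2)\leq C+C\int(\|\gamma\|^4+a^2).\tag{16}
$$

*Step 2: components with the wrong sign.* Put $v_i=\max\{-\varsigma\gamma_i,0\}$. By (14), $v_i'\leq v_{i+1}-gv_i$ almost everywhere. Define

$$
\Psi=\max_i\,(v_i/2)^{3^{1-i}} .
$$

This function is continuous, and it is locally Lipschitz where it is positive. At a maximizing index we have $v_{i+1}\leq v_i^3/4\leq gv_i/4$. Hence $\Psi'\leq-3^{-d}g\Psi$ almost everywhere on $\{\Psi>0\}$. In particular, $\Psi$ cannot leave the value zero, and $\int g\Psi\leq C$. Since $v_i\leq2\Psi$ and $\varsigma\gamma_i=|\gamma_i|-2v_i$, we obtain

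$$
\varsigma\int g\sum_i\gamma_i\geq\int\|\gamma\|^3-C.\tag{17}
$$

*Step 3: the effect of the forcing.* We claim that

$$
\int|a|^\kappa\leq C+C\int g^{3/2}.\tag{18}
$$

Divide the $\tau$-interval into consecutive windows with $\int g=1$, followed by a last window with $\int g\leq1$. Consider one window, and let $\Theta$ be its length. Equation (14) for $i=d$ gives $\int|a|\leq C$ on it. By (15), $|\Lambda'|\leq C(g+|a|)$. Thus all values of $|a|$ on the window are within a fixed factor of their maximum $\bar a$.

Let $\mu=\exp\int g\in[1,\mathrm e]$, with the integral taken from the start of the window. Then $(\mu\gamma_i)'=\mu\gamma_{i+1}+\mu a_i$. Fix a smooth nonnegative bump function on $(0,1)$, and let $\chi$ be its affine reparametrization on the window. Repeated integration by parts gives

$$
\sum_{i=0}^{d-1}(-1)^i\int\chi^{(i)}\mu a_{d-i}=(-1)^d\int\chi^{(d)}\mu\gamma_1 .
$$

The term with $i=0$ has absolute value at least $\bar a\Theta/C$. For $\Theta\geq1$, the other terms on the left are $O(\bar a)$. Because $\int\gamma_1^2\leq1$, the right-hand side is $O(\Theta^{1/2-d})$. If $\Theta$ exceeds a fixed constant $\Theta_0$, it follows that $\bar a\leq C\Theta^{-(2d+1)/2}$. On the window, this means

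$$
\int|a|^\kappa\leq C\Theta^{-1/2}.
$$

On a window with $\int g=1$, we have $\Theta\geq\Theta_0$ because $g$ is small, and Hölder's inequality gives $\Theta^{-1/2}\leq\int g^{3/2}$. The last window contributes at most $C$, whatever its length. Summation proves (18).

*Step 4: combination.* Put $I_1=\int\|\gamma\|^3$ and $I_2=\int|a|^\kappa$. Given $\epsilon>0$, we can shrink the neighborhoods and $\rho_1$ so that

$$
\int(\|\gamma\|^4+|a|)\leq\epsilon(I_1+I_2).
$$

Here we use $\kappa<1$. Since $g^{3/2}\leq C(\|\gamma\|^3+\beta^2+\|\zeta\|^2)$, inequalities (16) and (18) give $I_2\leq C+CI_1$ for small $\epsilon$. Since $g|\beta|\leq C(\|\gamma\|^4+\beta^2+\|\zeta\|^2)$, relations (15)–(17) then give

$$
\varsigma\int\Lambda'\leq C-I_1+C\epsilon(I_1+I_2)\leq C-I_2/C .
$$

For either sign of $a$, the left-hand side is the increment of $\Lambda$ from $t_0$ to $t_1$, and $I_2=\int_{t_0}^{t_1}|a|^{1+\kappa}dt$. Finally, $|a|$ is comparable to $\rho$, and $\Lambda-\log\rho$ is bounded. This proves (13). $\square$

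### B.4 Completion of the proof

An asymptotically stable equilibrium of a smooth field has a smooth proper strict Lyapunov function on its basin [21]. By Lemma 1, there is such a function $U$ for $H_{\mathbb S}$ on $\mathbb S\setminus\{-\mathbf n\}$. Choose $0<U_1<U_2$ so that the caps

$$
\{U\leq U_1\}\quad\text{and}\quad\{U\geq U_2\}\cup\{-\mathbf n\}
$$

lie in the neighborhoods of Lemma 2. After decreasing $\rho_1$, equation (12) gives $dU/d\sigma\leq-1/C$ on the compact band $\{U_1\leq U\leq U_2\}$.

A solution therefore passes through at most three consecutive phases: the cap at $-\mathbf n$, the band, and the cap at $\mathbf n$. The second phase has bounded duration in $\sigma$. Both the change of $\log\rho$ and $\int\rho^{1+\kappa}dt$ are bounded during it. Hence (13) holds, with a larger constant, on every interval on which $\rho\leq\rho_1$.

In particular, $\rho(w(t_1))\leq C\rho(w(t_0))$ for $t_0\leq t_1$. If $\rho_0$ is small, then the level $\rho_1$ is never reached. By (13), a solution at level $\delta$ reaches the level $\delta/2$ within the time $C\delta^{-1-\kappa}$. Summing a geometric series, the level $\delta_k=2^{-k}\rho(w(0))$ is reached by the time $C\delta_k^{-1-\kappa}$, and afterward $\rho\leq C\delta_k$. This proves (6). $\square$

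## Appendix C. Proofs of Proposition 2 and Theorem 2

Suppose that curves $u_1,\dots,u_J$ vanish at zero and satisfy $E_K(0,u_l(s))=s^r\hat\eta_l+O(s^{r+1})$. Apply $u_1(s_1),\dots,u_J(s_J)$ in succession, starting from $x$. By Taylor's formula and induction on $J$, the final state is

$$
A^{JK}x+\sum_{l=1}^Js_l^rA^{(J-l)K}\hat\eta_l+O\big(\|x\|^2+\|x\|\|s\|+\|s\|^{r+1}\big).\tag{19}
$$

### C.1 Proof of Proposition 2

Fix a large $K$. Concatenate descent steps until the elapsed time lies in $(K-N,K]$, and then apply zero inputs. For sufficiently small $x_0$, this gives

$$
\|E_K(x_0,u)\|\leq\epsilon_K\|x_0\|,\qquad\epsilon_K=C(1-\alpha)^{K/N},
$$

with $u\to0$ as $x_0\to0$.

Let $\eta_1,\dots,\eta_J$ be a basis of $Y$ together with its negatives. Choose $x_l$ of minimal norm with $\pi x_l=-L^{-(J-l+1)K}\eta_l$. Since (2) is critical, $\|x_l\|$ grows at most polynomially in $K$.

The curve selection lemma [22] states that a point in the closure of a semianalytic set is the initial point of an analytic curve that lies in the set for all small positive parameters. We apply it at the origin to

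$$
\{(\delta,u):\ \delta>0,\ \|E_K(\delta x_l,u)\|^2\leq\epsilon_K^2\delta^2\|x_l\|^2\}.
$$

After rescaling the parameter, we obtain $\delta(s)=s^{r_l}+O(s^{r_l+1})$ and an analytic curve $u_l(s)$ with $u_l(0)=0$. Along it,

$$
E_K(\delta x_l,u_l)=E_K(0,u_l)+\delta A^Kx_l+O(\delta s).
$$

Hence $E_K(0,u_l(s))=s^{r_l}\hat\eta_l+O(s^{r_l+1})$ for a vector $\hat\eta_l$ with $\|\hat\eta_l+A^Kx_l\|\leq\epsilon_K\|x_l\|$.

It follows that $L^{(J-l)K}\pi\hat\eta_l\to\eta_l$ as $K\to\infty$. For large $K$, every element of $Y$ is therefore a nonnegative combination of these vectors. By substituting powers of $s$, we may assume that all $r_l$ equal one integer $r\geq2$. Formula (19) with $x=0$ and $s_l=\lambda_l^{1/r}s$, $\lambda_l\geq0$, now gives Condition 1 with horizon $JK$. $\square$

### C.2 Proof of Theorem 2

*Coordinates.* A preliminary linear feedback preserves Condition 1. We may thus assume that $x=(x_Z,y)$ and $A=\operatorname{diag}(A_Z,L)$, where $\|A_Z\|\leq\vartheta<1$ in a suitable norm.

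Write $L=SL_u$ with commuting factors, $S$ semisimple and $L_u$ unipotent. Choose an inner product on $Y$ for which $S$ is orthogonal. Let $Y_i$ be the orthogonal complement of $\ker(L_u-I)^{i-1}$ in $\ker(L_u-I)^i$. Then $Y=Y_1\oplus\dots\oplus Y_\nu$, and each $Y_i$ is $S$-invariant. Moreover, $L_u^k-I$ maps $Y_i$ into $Y_1\oplus\dots\oplus Y_{i-1}$ for every $k$. Set

$$
N_i=3(r\nu+i),\qquad m_i=rN_i-1 .
$$

Then $m_{i+1}\geq m_i+3$ and $m_1+N_1\geq m_\nu+3$.

Choose $d$ with $p_d\geq p$. In (4), take $\dim Y_i$ chains of length $m_i$ for each $i$. Using an orthonormal basis, regard them as vectors $z^i_1,\dots,z^i_{m_i}\in Y_i$. Identify $z^i_{m_i}$ with the plant component $y_i$. All other components of $w$ are controller states.

*The controller.* The $y_i$-component of $F$ is a multiple of $a^{m_i}z_1^i$. This is a form of degree $rN_i$ in controller states of weight one. The powers of linear forms span the forms of each degree. Hence the $y$-component of $F$ can be written as

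$$
F_y=\sum_{l=1}^Js_l^r\,\bar\eta_l,\qquad\bar\eta_l\in Y,
$$

where each $s_l$ is the $N_i$-th power, for some $i$, of a linear form in these states.

Take the period $T=JK$. During the $l$-th block of $K$ steps, apply $u_{\eta_l}(s_l)$ with

$$
\eta_l=L^{-(J-l)K}S^{JK}\bar\eta_l .
$$

The curves $u_{\eta_l}$ may be replaced by their Taylor polynomials of degree $r$.

Let $\hat S$ act by $S^{JK}$ on every $z^i_j$ and by the identity on $(a,b,c)$. It commutes with $F$ and preserves $\rho$. Keep the controller states constant until the last step of the period. Then assign to them the corresponding components of $\hat S(w+F(w))$, where $w$ is taken at the start of the period.

This update needs the initial value of $y$. An extra register stores it at the first step and is reset to zero at the last. The register's content at the start of a period is never used, so we omit it from the notation. All controller maps are polynomial.

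*The period map.* Put $\rho_Z=\|x_Z\|^{1/m_1}$ and $\delta=\max\{\rho(w),\rho_Z\}$. Then $\|x\|=O(\delta^{m_1})$ and $\|s\|=O(\delta^{N_1})$. The remainder in (19) is therefore $O(\delta^{m_1+N_1})=O(\delta^{m_\nu+3})$. The $Y_i$-component of $(L_u^{JK}-I)y$ is $O(\delta^{m_i+3})$. Over one period, we obtain

$$
\begin{gathered}
w^+=\hat S(w+F(w)+R),\qquad\|R_{[j]}\|\leq C\delta^{j+3},\\
\|x_Z^+\|\leq\vartheta\|x_Z\|+C\delta^{m_1+1}.
\end{gathered}\tag{20}
$$

By homogeneity and uniform continuity of $\rho$ on bounded sets, $\rho(w^+)-\rho(w)=o(\delta)$. For small $\delta$, the set $\{\rho_Z\leq\rho\}$ is thus forward invariant. Outside this set, (20) gives $\rho_Z^+\leq\vartheta_1\rho_Z$ and $\rho(w^+)\leq2\rho_Z$, with a fixed $\vartheta_1<1$.

Consequently, $\delta$ decays geometrically until the solution enters $\{\rho_Z\leq\rho\}$, apart from a factor of at most two at the entry. From then on $\delta=\rho$. Since $\rho\leq\varepsilon$, the sequence $\hat S^{-k}w(kT)$ then satisfies (5), and Theorem 1 applies. Distinguishing whether the entry has occurred by period $k/2$, we get

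$$
\delta(kT)\leq C\min\{\delta(0),k^{-p_d}\}.
$$

Within a period, the closed-loop state is $O(\delta(kT))$, because finitely many smooth maps are applied. Also $\delta(0)\leq C\|X(0)\|^{1/m_\nu}$. This proves (3) with $q=1/m_\nu$. The statement about the supremum follows from Proposition 1(a). $\square$

## Appendix D. Proofs of Theorem 3 and Corollary 2

### D.1 Proof of Theorem 3

Adjoining $k$ integrators with their own inputs preserves the hypotheses. We may therefore assume $k=0$ and $n\geq4$. Identify $x$ with $(a,b,c)$ in (4), with $d=n-2$ and no chains. Then $p_d=1-3/(2n)$.

By linear feedback, place the eigenvalues of $A$ on $\mathcal R$ at distinct roots of unity different from one. Then $A$ is diagonalizable and has finite order. By prefixing zero inputs, we can arrange that $K\geq n$ and $A^K=I$. Adding a term $s^2\tilde u$ to the input changes $\hat\eta$ in (7) by an arbitrary element of $\mathcal R$. Hence, for every $v\in\mathbb R^n$, there is a curve $u_v$ with

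$$
E_K(x,u_v(s))=x+Q_0(x)+sB_vx+s^2v+O(\|(x,s)\|^3).
$$

Here $B_v$ is a matrix, and the quadratic map $Q_0$ does not depend on $v$.

A *group* consists of four such blocks with the same $v$ and the parameters $\pm s\cos\varphi$, $\pm s\sin\varphi$. The mixed terms cancel within a group. A period of $J$ groups therefore maps $x$ to

$$
x+4JQ_0(x)+2\sum_{l=1}^Js_l^2v_l+O(\|(x,s)\|^3).\tag{21}
$$

*Quadratic terms.* Let $s_1(x),\dots,s_{J_0}(x)$ be linear forms whose squares are a basis of the quadratic forms. Add $2n$ groups with $s_l=a$ and $v_l=\pm e_i$, so that $J=J_0+2n$. The terms $s_l^2v_l$ of the added groups cancel. Choose $v_1,\dots,v_{J_0}$ so that the quadratic part of (21) equals the quadratic part of $F$.

*Invertibility.* Let $\Phi_t$ map the state at the start of the period to the state at time $t$. Its derivative at zero is the identity at the start of every block. Within a block, it is a power of $A$ plus a fixed matrix of rank at most one times $\cos\varphi$ or $\sin\varphi$. Its determinant is thus an affine function of $\cos\varphi$ or $\sin\varphi$ with nonzero constant term. For all but finitely many $\varphi\in(0,\pi/2)$, every $\Phi_t$ is a local diffeomorphism. Fix such a value.

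*Cubic terms.* In the added group with $v_l=e_i$, replace $s_l=a$ by $s_l=a+\lambda_ia^2$. By (21), this adds $4\lambda_ia^3e_i$ to the period map, up to terms of order four. It does not change $D\Phi_t(0)$. Choose the $\lambda_i$ so that the cubic part agrees with that of $F$ on the $a$-axis. The period map is then

$$
x+F(x)+O\big(\|x\|^3\varepsilon(x)\big),
$$

and Theorem 1 applies.

The input at each time $t$ of the period is a smooth function of the state at the start of the period. Composing it with $\Phi_t^{-1}$ gives a smooth periodic state feedback with the same trajectories. Since $\Phi_t(x)=O(\|x\|)$, this feedback attains $(1,p_d)$. The final assertion follows by letting $k$ grow and using Proposition 1. $\square$

### D.2 Proof of Corollary 2

Appendix A applies to the period map of the continuous-time closed loop. This proves the negative statements.

For the positive statements, let $f(x,u)$ be the time-one flow of $\sum_iu_if_i$. Then $f(x,0)=x$. Let $v$ be any real multiple of the value at zero of a bracket of length $j$. By the commutator formula for flows [23], a finite input sequence proportional to $s$ steers $0$ to $s^jv+O(s^{j+1})$. After substituting powers of $s$ and using (19), every vector of $\mathbb R^n$ occurs as $\hat\eta$ in (7), with common $K$ and $r$. In case (b), we can take $r=2$.

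For (a), use the construction of Section C.2 with $y=x$ and $L=I$, without the component $x_Z$ and without preliminary feedback. For (b), use Section D.1 with $A=I$ and $Q_0=0$, after adjoining $k$ integrators. There we replace each group by $N$ pairs of blocks with the parameters $\pm s/\sqrt N$. This leaves the quadratic terms and the vectors $v_l$ unchanged.

Both constructions specify the input values $u_j$ and the new controller state as smooth functions of the state $X_0$ at the start of a period. Let $\psi\geq0$ be smooth, with compact support in $(0,1)$ and integral one. Apply $\psi(t-j)u_j(X_0)$ on $[j,j+1]$. Since there is no drift, this reproduces $f$. In case (a), omit the register and append a unit interval with zero input. On it, move the controller state along a segment to its new value, with the speed profile $\psi$.

Let $\Phi_t(X_0)$ be the resulting closed-loop state. In case (a), the inputs are $O(\|X_0\|^2)$ and the linear part of (4) is strictly triangular, so $D\Phi_t(0)$ is unipotent. In case (b), $D\Phi_t(0)=I+O(N^{-1/2})$ uniformly in $t$, and we choose $N$ large.

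In both cases, $\Phi_t$ is a local diffeomorphism throughout the period. Composing the input and the controller velocity with $\Phi_t^{-1}$ gives smooth functions of $(t,X)$. They vanish near integer times and therefore extend smoothly and periodically. The estimates at the period times, together with $\Phi_t(X_0)=O(\|X_0\|)$, give (3). $\square$
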